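# A Short Convergence Proof for Meyer's Cone Covering Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2000, Meyer proved that a cone covering algorithm decides in finitely many iterations whether a concave function falls below a given level on a full-dimensional polytope. We give a shorter proof. Finiteness is read off the anti-cycling rule, without the duality argument that makes the cone values monotone. Correctness follows from one extremal choice of a cone. The proof also allows the cones to be processed in any order, and each cone to be subdivided at any extreme point lying beyond the hyperplane through its γ-extensions.

**Key words:** Concave minimization, Cone covering algorithm, Finite convergence

## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be concave and let $P=\{x\in\mathbb{R}^n : Ax\leqslant b\}$ be a polytope with nonempty interior. The problem

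$$(CP)\qquad \min\{f(x)\mid x\in P\}$$

has an optimal solution among the extreme points of $P$. It therefore reduces to finitely many instances of the following problem, in which $\gamma$ is the value of the best extreme point found so far (see [5]):

**core($\gamma,P$):** exhibit a point $x'\in P$ with $f(x')<\gamma$, or establish that there is none.

Tuy [10] approached this problem in 1964 by covering $P$ with cones, and Zwart [11] found that the method can cycle. For the variant in which the cones do not overlap, convergence was proved by Jaumard and Meyer [2] and by Locatelli [3]. Meyer [4] showed that Tuy's original method reaches an optimal solution even when it cycles. Finite covering algorithms were then given by Meyer and Jaumard [7], using cones with arbitrarily many edges, and by Meyer [5], using cones with $n$ edges. A simplicial covering algorithm appears in [6].

Our subject is the main theorem of [5], which asserts that the algorithm of that paper is finite and correct. The only proof we know is the one given there, which is adapted from [4]. For finiteness, it shows by linear programming duality that subdivision never increases the value of a cone, and combines this with the rule of selecting a cone of largest value. For correctness, it quotes a covering result from [4], follows a point in general position through an infinite sequence of cones, and uses pivoting formulas to show that a weighted sum of its coordinates decreases.

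We show that the monotonicity argument can be omitted altogether, because the anti-cycling rule forces termination however the values behave. For correctness we keep two ideas of Meyer's proof, the weighted sum and the point in general position. We treat the sum as a linear function and look only at a cone that minimizes it. A single decomposition $x=z+tw$ then replaces both the quoted covering result and the pivoting formulas.

Sections 2 and 3 recall the basic operations and the algorithm. The whole proof consists of Proposition 1 and Section 4, and relies on no result of the papers above. Section 5 draws some consequences.

## 2. Basic operations

### 2.1. INITIAL COVERING

A point $O\in P$ is taken as the origin. By a *cone* we mean a set $K=\operatorname{cone}\{x^1,\ldots,x^n\}$ whose *generators* $x^1,\ldots,x^n$ are linearly independent, each being the last point of $P$ on its ray.

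We start from any finite family of cones that covers $P$. In [5] this is the single cone generated by the neighbors of a nondegenerate extreme point $O$ or, failing that, a partition into $n+1$ cones.

Let $V$ consist of the generators of the initial cones and the extreme points of $P$ other than $O$. All generators will belong to this finite set, so only finitely many cones can occur.

### 2.2. ELIMINATION TEST

The algorithm stops as soon as it meets a point of $P$ where $f<\gamma$. In describing its operations we may thus assume that $f\geqslant\gamma$ at $O$ and at every generator.

The *$\gamma$-extension* $\theta(v)v$ of a generator $v$ is the last point of its ray in the set $\{x: f(x)\geqslant\gamma\}$. If this set is unbounded, it is first intersected with a fixed ball containing $P$. We only need that $\theta(v)$ depends on $v$ alone and that

$$\theta(v)\geqslant 1,\qquad f(\theta(v)v)\geqslant\gamma. \tag{1}$$

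For $K=\operatorname{cone}\{x^1,\ldots,x^n\}$, let $h_K$ be the linear function with $h_K(x^j)=1/\theta(x^j)$ for all $j$, and put

$$S_K=\{x\in K: h_K(x)\leqslant 1\},\qquad \rho(K)=\max\{h_K(x): x\in K\cap P\}.$$

The *value* $\rho(K)$ is the number denoted by $\rho^1(K)$ in [5]. The set $S_K$ is the simplex whose vertices are $O$ and the $\gamma$-extensions of the generators, so concavity gives

$$f(x)\geqslant\gamma\quad\text{for all } x\in S_K. \tag{2}$$

The cone is *eliminated* if $\rho(K)\leqslant1$, that is, if $K\cap P\subseteq S_K$.

### 2.3. SUBDIVISION

Let $\rho(K)>1$. A *subdivision point* for $K$ is an extreme point $w$ of $P$ such that

$$h_K(w)>1. \tag{3}$$

One exists, since $h_K$ attains its maximum over $P$ at an extreme point. In [5], $w$ is also required to lie in a particular face of $P$, which is obtained from the dual of the linear program defining $\rho(K)$ and contains the optimal points of that program. We allow this choice and every other.

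Write $w=\sum_j\lambda_jx^j$. The *sons* of $K$ are the cones $K^j$, one for each $j$ with $\lambda_j>0$, in which $w$ takes the place of $x^j$. Their generators are linearly independent because $\lambda_j\neq0$. By (3), there is at least one son.

**PROPOSITION 1.** *Let $K$ be subdivided at a subdivision point $w$ with $f(w)\geqslant\gamma$. Then every interior point $x$ of $K$ lies in a son $K^j$ such that $h_{K^j}(x)<h_K(x)$.*

*Proof.* The coordinates of $x$ in the basis $x^1,\ldots,x^n$ are positive. As we move from $x$ in the direction $-w$, the coordinates that decrease are those with $\lambda_j>0$. Stop when the first of them, say the $j$th, vanishes. This gives

$$x=z+tw,\qquad t>0,$$

where $z$ is a nonnegative combination of the $x^i$ with $i\neq j$. Hence $x\in K^j$. The functions $h_{K^j}$ and $h_K$ agree at these $x^i$, and therefore at $z$. At $w$ we have $h_{K^j}(w)=1/\theta(w)\leqslant1<h_K(w)$ by (1) and (3). The claim follows by linearity. ∎

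## 3. Algorithm

The steps are numbered as in [5]. The algorithm of that paper is the special case in which Step 4 takes $w(K)$ in the face mentioned in Section 2.3 and Step 5 selects a cone of largest value.

**Step 1 (initialization):** let $\mathit{New}$ be the set of initial cones. If $f<\gamma$ at $O$ or at one of their generators, return that point and stop. Set $\mathit{Cover}\leftarrow\emptyset$, $\mathit{Done}\leftarrow\emptyset$ and $\overline\rho\leftarrow+\infty$.

**Step 2 (fathoming):** discard every $K\in\mathit{New}$ with $\rho(K)\leqslant1$.

**Step 3 (anti-cycling):** discard every $K\in\mathit{New}$ that belongs to $\mathit{Done}$.

**Step 4 (subdivision point computation):** choose a subdivision point $w(K)$ for every $K\in\mathit{New}$. If $f<\gamma$ at one of these points, return it and stop. Otherwise add the cones of $\mathit{New}$ to the set $\mathit{Cover}$.

**Step 5 (cone selection):** if $\mathit{Cover}$ is empty, report that $f\geqslant\gamma$ on $P$ and stop. Otherwise take any cone $\tilde K$ out of $\mathit{Cover}$. If $\rho(\tilde K)<\overline\rho$, perform a *reset*: $\mathit{Done}\leftarrow\emptyset$ and $\overline\rho\leftarrow\rho(\tilde K)$. In either case, put $\tilde K$ into $\mathit{Done}$.

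**Step 6 (subdivision):** replace $\mathit{New}$ by the set of sons of $\tilde K$ with respect to $w(\tilde K)$, and go to Step 2.

We call a cone *generated* if it belongs to $\mathit{New}$ at some time.

## 4. Convergence proof

The following statement contains [5, Theorem 1].

**THEOREM 1.** *Let $f$ be concave on $\mathbb{R}^n$ and let $P$ be a polytope with nonempty interior. Whatever choices are made in Steps 4 and 5, the algorithm stops after finitely many iterations. If it stops at Step 1 or 4, it returns a point $x'\in P$ with $f(x')<\gamma$. If it stops at Step 5, then $f(x)\geqslant\gamma$ for all $x\in P$.*

*Proof.* Each reset strictly lowers $\overline\rho$ to the value of one of the finitely many possible cones, so there are finitely many resets. Step 3 keeps $\mathit{Cover}$ disjoint from $\mathit{Done}$, so every selection after the last reset enlarges $\mathit{Done}$. Hence the algorithm stops.

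The assertion about Steps 1 and 4 is immediate, so suppose that it stops at Step 5. Then every generated cone with $\rho(K)>1$ has been subdivided: either it was found in $\mathit{Done}$, or it entered $\mathit{Cover}$, which is now empty.

Let $x\in P$ lie on the boundary of no generated cone. The initial cones cover $P$, so we can choose, among the generated cones containing $x$, a cone $K$ for which $h_K(x)$ is smallest. By Proposition 1, $K$ was never subdivided. Hence $\rho(K)\leqslant1$ and $x\in S_K$.

Such points $x$ are dense in $P$, since the excluded boundaries lie in finitely many hyperplanes. The union of the simplices $S_K$ of the eliminated cones is closed, so it contains all of $P$. By (2), $f\geqslant\gamma$ on $P$. ∎

## 5. Discussions

Only three properties of $\rho$ were used: $\rho(K)$ depends on $K$ alone, $\rho(K)\leqslant1$ implies $K\cap P\subseteq S_K$, and $\rho(K)>1$ implies that a subdivision point exists. All three hold for $\max\{h_K(x):x\in P\}$, the quantity tested in Tuy's 1964 algorithm. Theorem 1 thus remains true with that test, although the value of a son may then exceed that of its father (see [5, Section 5]). In other words, Meyer's anti-cycling rule is enough by itself to make Tuy's algorithm finite, with one linear program per cone.

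Concavity served only to obtain (2), and the proof makes no use of continuity. The theorem therefore holds for any function whose level set $\{x:f(x)\geqslant\gamma\}$ is convex, once numbers $\theta(v)$ satisfying (1) are fixed.

The monotonicity established in [5] remains relevant to efficiency. If $N$ is the number of possible cones, our argument allows $N$ resets and $N$ subdivisions for each, hence at most $N^2$ subdivisions. Under Meyer's choices in Steps 4 and 5, monotonicity shows that no cone is subdivided twice. This refinement is not part of the theorem, and we have not reproved it.

Both halves of the proof have relatives elsewhere. Detecting a cycle by watching the smallest value seen is the principle of Nivasch's stack algorithm [8]. Proposition 1 is a geometric form of the computation in [5, Section 4], which amounts to a nondegenerate pivot of the simplex method (see, e.g., [9]) with right-hand side $x$ and entering column $w$. From this point of view, taking $x$ in general position corresponds to the perturbation device of Charnes [1].
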